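# How Many Neighbors Does Double Spatial Regression Need?

Claude

*Autonomous unpublished manuscript*

**Summary.** Gaussian process adjustments for spatial confounding are justified by theory for exact Kriging. On large data sets they are often computed with the Vecchia approximation, which conditions each observation on $k$ neighbors. We determine how this affects the regression coefficient when the covariance parameters are chosen by likelihood. With $k$ fixed, both the spatial linear mixed model and Double Spatial Regression (DSR) are inconsistent. As $k$ grows, DSR has an explicit bias, of order $k^{-2}$ for fixed spatial trends and $k^{-1}$ in the worst case. This gives two sharp thresholds for valid inference from $n$ observations: $k\asymp n^{1/4}$ for fixed trends, and $k\asymp n^{1/2}$ uniformly over smooth trends. The second barrier holds for every ordering and nearly every rule for selecting neighbors. Constraining the local weights to sum to one removes both barriers. Two neighbors then give uniformly valid root-$n$ inference at arbitrary locations, under a smoothness condition that cannot be weakened.

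## 1. Introduction

In environmental health studies, an exposure and an outcome often share unmeasured causes that vary over space. This spatial confounding can bias estimated effects and invalidate confidence intervals (Paciorek, 2010). When the exposure also has non-spatial variation, flexible adjustment for location can remove the bias. Gilbert, Ogburn and Datta (2024) proved that generalized least squares with a fixed Matérn covariance and a nugget is consistent for all continuous spatial trends. Two-stage methods also remove the trend from the exposure (Thaden and Kneib, 2018; Dupont, Wood and Augustin, 2022).

Wiecha, Hoppin and Reich (2024) connected two-stage methods to double machine learning (Chernozhukov et al., 2018) and proposed Double Spatial Regression (DSR). Their normality theorem covers exact Kriging tuned on a validation set. The estimator they recommend is instead tuned by likelihood and computed with the approximation of Vecchia (1988), as implemented in `GpGp` (Guinness, 2018). They leave regularity conditions for that estimator as an open problem.

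Theory for the Vecchia approximation mainly concerns covariance parameters and prediction without noise (Zhang, Tang and Banerjee, 2021; Kang et al., 2024). Noise is known to make the approximation less accurate (Katzfuss and Guinness, 2021). Two papers are closest to ours. Allison et al. (2023) used the flattening of nearest-neighbor Kriging weights under dense sampling to show that the prediction error tends to the noise variance times $1+k^{-1}$, up to $O(k^{-2})$. Huang (2026) showed that, on refining regular graphs, proper autoregressive models with fixed parameters fail to remove confounding while intrinsic models can succeed. Neither paper analyzes a regression coefficient estimated with the Vecchia likelihood.

We show that this approximation brings spatial confounding back. Local Kriging weights sum to less than one, so part of each trend stays in the residuals at every sample size. Estimating the covariance does not help, because the shrinkage improves prediction and the likelihood rewards it.

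Theorem 1 gives the resulting bias and locates the $n^{1/4}$ threshold. Theorem 2 shows that the worst-case error is at least of order $k^{-1/2}$ for the linear mixed model and $k^{-1}$ for DSR. These are the accuracies of samples of size $k$ and $k^2$, however large $n$ is. Theorem 3 shows that the $n^{1/2}$ threshold is sharp. To our knowledge, Theorems 1 and 3 also contain the first validity results for DSR with both likelihood tuning and the Vecchia approximation. Theorem 4 gives a repair.

## 2. Nearest-Neighbor Double Spatial Regression

### 2.1 Model and notation

We observe a response $Y_i$, a scalar treatment $A_i$ and a location $S_i\in[0,1]^2$, with
$$Y_i=A_i\beta_0+g_0(S_i)+U_i,\qquad A_i=m_0(S_i)+V_i,\qquad i=1,\dots,n.$$
Write $\langle f,f'\rangle=E\{f(S_i)f'(S_i)\}$ and $\|f\|^2=\langle f,f\rangle$. In this section the trends $g_0,m_0$ are centered, and confounding means $\langle g_0,m_0\rangle\ne0$. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$. Fix $L\ge2$. For $0<\alpha\le1$, the Hölder ball $\mathcal H^\alpha$ consists of functions with $|f|\le L$ and $|f(s)-f(s')|\le L|s-s'|^\alpha$.

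### 2.2 Nearest-neighbor estimators

The working model for $Y$ has mean $\mu+\beta A_i$ and covariance $\sigma^2\{C(S_i,S_j)/\lambda+1(i=j)\}$. The correlation function $C$ ranges over a family $\mathcal C$, and the noise-to-signal ratio $\lambda$ over $[\lambda_-,\infty]$, where $\lambda_->0$. The pair $(\mu,\beta-\beta_0)$ ranges over a compact rectangle containing $[-1,1]^2$. The working model for $A$ is the same without the slope.

Each observation has a conditioning set $N_i$. Let $C_{N_i}$ be the correlation matrix of that set and $c_i$ its vector of correlations with $S_i$. Define
$$b_i=(C_{N_i}+\lambda I)^{-1}c_i,\qquad v_i=1+(1-c_i^Tb_i)/\lambda,\qquad \Delta_ix=x_i-b_i^Tx_{N_i},$$
with $b_i=0$ and $v_i=1$ when $\lambda=\infty$. If $Z$ is a field with covariance $C$, then $b_i$ minimizes
$$Q_i(b)=\operatorname{Var}\{Z(S_i)-b^TZ(S_{N_i})\}/\lambda+|b|^2,\tag{1}$$
and the minimum is $v_i-1$.

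For fitting, the observations are ordered and $N_i$ contains only predecessors of $i$. The Vecchia log-likelihood is
$$-\frac12\sum_i\left[\log(\sigma^2v_i)+\frac{\{\Delta_i(Y-\mu-\beta A)\}^2}{\sigma^2v_i}\right].\tag{2}$$
A *fit* is any parameter value at which (2) is within $(\log n)^2$ of its supremum. This tolerance allows adjustments of order $\log n$, the order of the restricted likelihood correction. The linear mixed model estimator $\hat\beta_{LMM}$ is the slope of a fit to all the data.

**Algorithm 1. DSR with $k$ neighbors.**

1. Split the data at random into a fixed number $K\ge2$ of equal folds.
2. For each fold, fit both working models to the other folds. This gives intercepts $\mu_A,\mu_Y$, a preliminary slope $\tilde\beta$, and two sets of covariance parameters.
3. For each held-out $i$, choose $N_i$ among the training points, and set
$$\hat V_i=A_i-\mu_A-b_{A,i}^T(A-\mu_A)_{N_i},\qquad \hat g_i=\mu_Y+b_{Y,i}^T(Y-\mu_Y-\tilde\beta A)_{N_i}.$$
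4. Return
$$\hat\beta_{DSR}=\frac{\hat V^T(Y-\hat g)}{\hat V^TA},\qquad \widehat{\operatorname{Var}}=\frac{\sum_i\hat U_i^2\hat V_i^2}{(\hat V^TA)^2},\qquad \hat U=Y-\hat g-\hat\beta_{DSR}A.$$

We write $T_n=(\hat\beta_{DSR}-\beta_0)/\widehat{\operatorname{Var}}^{1/2}$.

### 2.3 Regularity conditions

Each theorem uses a subset of the following conditions.

**A1)** The $S_i$ are i.i.d. with a density bounded above and away from zero. The errors $U_i\sim N(0,\sigma_U^2)$ and $V_i\sim N(0,\sigma_V^2)$ have positive variances. They are independent of each other and of the locations, folds, orderings and conditioning sets.

**A2)** For some $p$, any $n$ locations and any $\epsilon<1/2$, the correlation matrices generated by $\mathcal C$ can be covered by $(n/\epsilon)^p$ entrywise $\epsilon$-balls.

**A3)** In (2), $N_i$ consists of the $\min(k,i-1)$ nearest predecessors. A held-out point uses its $k$ nearest training points.

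**A4)** For some $\alpha\in(0,1]$, the trends lie in $\mathcal H^\alpha$ and $1-C(s,s')\le L|s-s'|^{2\alpha}$ for all $C\in\mathcal C$. The family contains $C\equiv1$, and $\lambda_-L^2\le\min(\sigma_U^2,\sigma_V^2)$.

**A5)** Conditioning sets have at most $k$ elements. With probability tending to one, each observation belongs to fewer than $D$ sets in each fitting or prediction step, where $k\le D=o\{n/(\log n)^2\}$.

**A6)** The density is Lipschitz and the ordering is uniformly random. The family $\mathcal C$ is Matérn, with smoothness in a compact subinterval of $(2,\infty)$ and range in $[\gamma_-,\infty]$, where $\gamma_->0$. The trends range over the centered functions in a fixed ball about zero in the reproducing kernel Hilbert space of some $C_*\in\mathcal C$ of finite range.

The Matérn correlation with smoothness $\nu$ and range $\gamma$ equals $E\exp\{-|s-s'|^2/(2\gamma^2X)\}$, where $X$ is gamma with shape and rate $\nu$. It is monotone in $\gamma$ and uniformly Lipschitz in $\nu$ on compact subintervals of $(0,\infty)$. Hence A2 holds for such $\nu$ and all $\gamma\in(0,\infty]$. If $\gamma\ge\gamma_-$, the correlations are also bounded away from zero. The bound in A4 then holds, with $L$ large enough, for any $\alpha\le1$ below the smallest $\nu$. Infinite range gives $C\equiv1$.

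### 2.4 Asymptotic bias

Define
$$\mathcal B_k=\frac{\sigma_U^2\langle g_0,m_0\rangle}{(\sigma_U^2+k\|g_0\|^2)(\sigma_V^2+k\|m_0\|^2)}.$$

**Theorem 1.** *Suppose A1–A4 hold, the ordering is arbitrary, and $k\le n^\kappa$ with $\kappa<\alpha/(1+\alpha)$.*

*(a) If $k$ and the trends are fixed and $\langle g_0,m_0\rangle\ne0$, there is $c>0$ such that $P(|\hat\beta-\beta_0|\ge c)\to1$ for both $\hat\beta_{LMM}$ and $\hat\beta_{DSR}$.*

*(b) If $k\to\infty$, then, uniformly over the trends,*
$$\hat\beta_{DSR}-\beta_0=\mathcal B_k+o_P(k^{-1}),\qquad n\widehat{\operatorname{Var}}\xrightarrow{P}\sigma_U^2/\sigma_V^2.$$
*For large $k$, the supremum of $|\mathcal B_k|$ is $\sigma_U/(4k\sigma_V)$.*

*(c) If $k\to\infty$, the trends are fixed and nonzero, and $\kappa<1-1/(2\alpha)$, then*
$$\hat\beta_{DSR}-\beta_0=\frac1{n\sigma_V^2}\sum_iU_iV_i+\frac{\sigma_U^2\langle g_0,m_0\rangle}{k^2\|g_0\|^2\|m_0\|^2}+o_P(n^{-1/2}+k^{-2}).$$
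*Under confounding, Wald intervals therefore attain nominal asymptotic coverage if and only if $k/n^{1/4}\to\infty$. Their coverage tends to zero if $k/n^{1/4}\to0$.*

The range in (c) extends past the threshold whenever $\alpha>2/3$. There DSR is efficient although its trend estimates have errors of order $k^{-1/2}$, larger than $n^{-1/4}$. The usual double machine learning conditions cannot give this conclusion. The theorem of Wiecha et al. (2024), for example, needs treatment smoothness above one, in a Besov scale.

The worst case in (b) has proportional trends, each explaining a fraction $1/(k+1)$ of the residual variance. The bias is then $\sqrt n/(4k)$ standard errors. For $k=30$ and $n=10^5$, this limiting formula gives 2.6 standard errors, or about 25% coverage for a 95% interval. For the strong trends in the main simulations of Wiecha et al. (2024), $\mathcal B_{30}$ is about $0.0005$, too small for those simulations to detect.

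### 2.5 Uniform validity

The next theorem allows any ordering and any conditioning rule satisfying A5, including distant neighbors. The trends may be arbitrarily smooth, and part (a) allows an unrestricted range parameter.

**Theorem 2.** *Suppose A1, A2 and A5 hold. Let $\varphi$ be any bounded centered function with $\|\varphi\|=1$, and let $\epsilon>0$ be a sufficiently small constant.*

*(a) If $m_0=M\varphi$ for a sufficiently large constant $M$, and $g_0=\epsilon k^{-1/2}m_0$, then*
$$P(\hat\beta_{LMM}-\beta_0\ge\epsilon k^{-1/2}/2)\to1.$$

*(b) Suppose also that all correlations are at least some $c_0>0$, and that $|N_i|\ge c_0k$ in (2) for $i>k$. Let $g_0=m_0=\epsilon k^{-1/2}\varphi$. If $k=o(n^{1/2})$, then $T_n\xrightarrow{P}\infty$ and $P(\hat\beta_{DSR}-\beta_0\ge c/k)\to1$ for some $c>0$. If $k=O(n^{1/2})$, then $\liminf P(T_n>0)>1/2$.*

**Theorem 3.** *Suppose A1, A3 and A6 hold, and $k\le n^\kappa$ with $\kappa<4/7$. Then $T_n\xrightarrow{D}N(0,1)$ uniformly over the trends if and only if $k/n^{1/2}\to\infty$. In that case $\hat\beta_{DSR}-\beta_0=(n\sigma_V^2)^{-1}\sum_iU_iV_i+o_P(n^{-1/2})$ uniformly.*

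Standard evaluation of (2) takes order $nk^3$ operations. The two thresholds correspond to costs of $n^{7/4}$ and $n^{5/2}$.

## 3. Double Spatial Regression with Ordinary Kriging

The bias comes from shrinking toward a global intercept. Ordinary Kriging gives each neighborhood its own intercept.

**Algorithm 2. DSR with local ordinary Kriging.**

1. Let $N_i$ be the $k\ge2$ nearest other observations, and let $i',i''$ be the two nearest.
2. Choose $(C,\lambda)$ for $A$ and for $Y$ by any data-dependent rule. For each, minimize (1) subject to $\mathbf 1^Tb=1$. Let $\Delta_A,\Delta_Y$ be the resulting $n\times n$ residual matrices.
3. Set $H=\Delta_Y^T\Delta_AA$, $\hat\beta_{OK}=H^TY/H^TA$ and $R=Y-\hat\beta_{OK}A$.
4. Return $\hat\beta_{OK}$ and $\widehat{\operatorname{Var}}_{OK}=(H^TA)^{-2}\sum_iH_i^2(R_i-R_{i'})(R_i-R_{i''})$.

Local contrasts of this kind appear in the restricted likelihood of Stein, Chi and Welty (2004). Asymptotically, $\hat\beta_{OK}$ is a differencing estimator (Yatchew, 1997; Wang, Brown and Cai, 2011; Druckenmiller and Hsiang, 2018). Its smoothness condition is familiar from undersmoothed estimators (Newey and Robins, 2018). The product of differences in step 4 follows Liitiäinen, Corona and Lendasse (2010). Theorem 4 establishes validity simultaneously over designs, error variances and fitted covariances.

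**A7)** The locations are arbitrary distinct fixed points. The pairs $(U_i,V_i)$ are independent. Both $V_i$, and $U_i$ given $V_i$, have mean zero, variance at least $1/L$, and sub-Gaussian parameter at most $L$. Further, $m_0\in\mathcal H^{\alpha_m}$, $g_0\in\mathcal H^{\alpha_g}$, and $1-C(s,s')\le L|s-s'|^{2\alpha}$ on $\mathcal C$ for some $\alpha>0$.

**Theorem 4.** *Suppose A2 and A7 hold.*

*(a) Let $\alpha_m+\alpha_g>1$ and $2\le k=n^{o(1)}$. Uniformly over $\beta_0$, locations, trends and error laws,*
$$\widehat{\operatorname{Var}}_{OK}^{-1/2}(\hat\beta_{OK}-\beta_0)\xrightarrow{D}N(0,1),\qquad \widehat{\operatorname{Var}}_{OK}=O_P(n^{-1}).$$
*If also $k\to\infty$, then $\hat\beta_{OK}-\beta_0=V^TU/V^TV+o_P(n^{-1/2})$.*

*(b) If $\alpha_m+\alpha_g\le1$, no estimator and variance estimate satisfy the display in (a) uniformly.*

## 4. Discussion

An approximation that is adequate for prediction can be inadequate for confounder adjustment. A residual trend of relative size $1/k$ barely changes prediction error, but its effect on the regression coefficient does not average out. For large data sets, our results favor Algorithm 2 over increasing $k$ in Algorithm 1.

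The results concern the Vecchia approximation applied to the noisy response. They do not cover its application to the latent field (Datta et al., 2016). We establish both thresholds from both sides, but do not prove validity for every larger $k$. We also treat one treatment without measured covariates and report no simulations. Finite-sample comparisons would be a useful next step, especially when the treatment has little non-spatial variation.

## References

Allison, R., et al. (2023). Leveraging locality and robustness to achieve massively scalable Gaussian process regression. arXiv:2306.14731.

Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* **21**, C1–C68.

Datta, A., Banerjee, S., Finley, A. O., and Gelfand, A. E. (2016). Hierarchical nearest-neighbor Gaussian process models for large geostatistical datasets. *JASA* **111**, 800–812.

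Druckenmiller, H. and Hsiang, S. (2018). Accounting for unobservable heterogeneity in cross section using spatial first differences. arXiv:1810.07216.

Dupont, E., Wood, S. N., and Augustin, N. H. (2022). Spatial+: A novel approach to spatial confounding. *Biometrics* **78**, 1279–1290.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* **20**, 1893–1901.

Gilbert, B., Ogburn, E. L., and Datta, A. (2024). Consistency of common spatial estimators under spatial confounding. *Biometrika*, asae070.

Guinness, J. (2018). Permutation and grouping methods for sharpening Gaussian process approximations. *Technometrics* **60**, 415–429.

Huang, X. (2026). The spatial confounding endgame: Resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Kang, M., Schäfer, F., Guinness, J., and Katzfuss, M. (2024). Asymptotic properties of Vecchia approximation for Gaussian processes. arXiv:2401.15813.

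Katzfuss, M. and Guinness, J. (2021). A general framework for Vecchia approximations of Gaussian processes. *Statistical Science* **36**, 124–141.

Liitiäinen, E., Corona, F., and Lendasse, A. (2010). Residual variance estimation using a nearest neighbor statistic. *Journal of Multivariate Analysis* **101**, 811–823.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statistical Science* **25**, 107–125.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* **18**, no. 82.

Stein, M. L., Chi, Z., and Welty, L. J. (2004). Approximating likelihoods for large spatial data sets. *JRSS B* **66**, 275–296.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* **5**, 595–620.

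Thaden, H. and Kneib, T. (2018). Structural equation models for dealing with spatial confounding. *The American Statistician* **72**, 239–252.

Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. *JRSS B* **50**, 297–312.

Wang, L., Brown, L. D., and Cai, T. T. (2011). A difference based approach to the semiparametric partial linear model. *Electronic Journal of Statistics* **5**, 619–641.

Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics* **36**, 646–664.

Wiecha, N., Hoppin, J. A., and Reich, B. J. (2024). Two-stage estimators for spatial confounding with point-referenced data. arXiv:2404.09358.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters* **57**, 135–143.

Zhang, L., Tang, W., and Banerjee, S. (2021). Fixed-domain asymptotics under Vecchia's approximation of spatial process likelihoods. arXiv:2101.08861.

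# Supplementary Materials

## S1. Preliminary lemmas

Constants in $O(\cdot)$ do not depend on $n$, $k$, $i$, the working parameters, or the trends within the stated class. The notation $\tilde O$ allows an extra power of $\log n$, and $c$ denotes a small positive constant. Bounds on random quantities hold with probability tending to one. We write $\langle x,y\rangle_{\mathcal F}$ for the average of $x_iy_i$ over an index set $\mathcal F$. When analyzing one fit, we call its sample size $n$, index its observations by their ordering, and use the subscript $n$ for averages. Expectations over errors are conditional on the locations and conditioning sets.

We use three standard facts. First, let $Z$ be standard Gaussian, and fix a matrix $G$, a vector $x$ and $q>0$. With probability $1-O(n^{-q})$,
$$Z^TGZ-\operatorname{tr}G=O(\|G\|_F\log n),\qquad x^TZ=O(|x|\log n).\tag{S1}$$
The first bound is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). The second also holds for independent centered sub-Gaussian coordinates. Second, for bounded $f,f'$ and an i.i.d. sample $\mathcal F$ of size proportional to $n$, Bernstein's inequality gives, with the same probability,
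$$\langle f,f'\rangle_{\mathcal F}=\langle f,f'\rangle+\tilde O(n^{-1/2}\|f\|+n^{-1}).\tag{S2}$$
Third, if the rows of $B$ have squared norms at most $\rho$ and each column has at most $D$ nonzero entries, Cauchy–Schwarz gives
$$\|B\|_{op}^2\le D\rho.\tag{S3}$$

**Uniformity.** The weights $b_i=(I+C_{N_i}/\lambda)^{-1}c_i/\lambda$ and the $v_i$ are Lipschitz in $1/\lambda$ and the correlations, with constants polynomial in $n$. On the event that all errors are at most $\log n$ in absolute value, so are all the statistics below. By A2, the parameters have polynomially fine nets of polynomial size. Any bound with failure probability $O(n^{-q})$ for arbitrary $q$ therefore holds simultaneously for all working parameters, up to an additive $n^{-10}$ that we omit. In particular it holds at fitted values.

**The criterion.** Put $\delta=\beta-\beta_0$, $\psi=(\delta,\mu,C,\lambda)$, and
$$f=g_0-\delta m_0-\mu,\qquad U^\delta=U-\delta V,\qquad \sigma_\delta^2=\sigma_U^2+\delta^2\sigma_V^2.$$
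Maximizing (2) over $\sigma^2$ gives $-(n/2)\log J(\psi)$ plus a constant, where
$$J(\psi)=\frac1n\sum_ia_i\{\Delta_i(f+U^\delta)\}^2,\qquad a_i=\frac{(\prod_jv_j)^{1/n}}{v_i}.$$
Since $1\le v_i\le1+1/\lambda_-$, the $a_i$ are bounded above and away from zero. Every fit satisfies
$$nJ(\hat\psi)\le n\inf J+O(\log^2n).\tag{S4}$$
All statements about fits also apply to the treatment model, with $\delta=0$ and $(m_0,V)$ replacing $(g_0,U)$.

Under A3, let $h_i$ be the distance from $S_i$ to its farthest neighbor, with $h_i=2$ for the first $k$ points of the ordering. Put
$$\eta_i=h_i^{2\alpha},\qquad r=(k/n)^\alpha,\qquad u=\frac{\lambda}{k+\lambda},\qquad b^0=\frac{1-u}{k}\mathbf 1.$$
Call $i$ *regular* if $k\eta_i\le1$.

**Lemma S1 (Neighborhoods).** *Assume A1 and A3, with $k\le n^\kappa$ and $\kappa<1$. A set of diameter at most $\ell$ contains at most $k$ training points with $h_i>\ell$, and $\sum_i\eta_i=\tilde O(nr)$ over the training points. Held-out points have $h_i^2=\tilde O(k/n)$. Each observation belongs to $\tilde O(k)$ conditioning sets.*

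*Proof.* Among $k+1$ points in such a set, the last has $k$ predecessors within distance $\ell$. This proves the first claim. Thus $\#\{i:h_i>\ell\}\le\min\{n,O(k/\ell^2)\}$, and integrating against $2\alpha\ell^{2\alpha-1}d\ell$ bounds $\sum_i\eta_i$.

If $j\in N_i$ and $\ell<|S_i-S_j|\le2\ell$, then $h_i>\ell$, so there are $O(k)$ such training points $i$. All distances exceed $n^{-2}$ with probability tending to one, so only $O(\log n)$ dyadic values of $\ell$ matter.

Finally, partition the domain into squares whose area is a large multiple of $k\log n/n$. By binomial tail bounds, each square contains order $k\log n$ points of each fold. This gives the claims for held-out points. ∎

**Lemma S2 (Weights).** *Assume A3 and the correlation bound in A4. For all $i$,*
$$|b_i|^2\le v_i-1=\frac{1-u}k+O(\eta_i),\qquad |b_i|^2=\frac{(1-u)^2}k+O(\eta_i).$$
*If $|N_i|=k$ and $f$ has bounded $\alpha$-Hölder norm, then*
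$$|b_i-b^0|=O(\sqrt k\,\eta_i),\qquad \mathbf 1^Tb_i=1-u+O\{\eta_i(1+|b_i|_1)\},$$
$$\Delta_if=uf(S_i)+O\{\eta_i^{1/2}(1+|b_i|_1)\}.$$
*For regular points, $|b_i|_1=O(1)$.*

*Proof.* Suppose $|N_i|=k$. Write $C_{N_i}=\mathbf 1\mathbf 1^T-G$ and $c_i=\mathbf 1-d$, where $G$ and $d$ have entries $O(\eta_i)$. Then
$$(C_{N_i}+\lambda I)(b_i-b^0)=Gb^0-d.\tag{S5}$$
This bounds $|b_i-b^0|$, and hence $|b_i|_1$ for regular points. Summing the Kriging equations gives $(k+\lambda)\mathbf 1^Tb_i=k+\mathbf 1^T(Gb_i-d)$, which proves the claim about $\mathbf 1^Tb_i$. The claim about $f$ follows from
$$\Delta_if=(1-\mathbf 1^Tb_i)f(S_i)-\sum_{j\in N_i}b_{ij}\{f(S_j)-f(S_i)\}.\tag{S6}$$

Next,
$$Q_i(b)=(1-\mathbf 1^Tb)^2/\lambda+|b|^2+(2d^Tb-b^TGb)/\lambda.$$
The sum of the first two terms is minimized at $b^0$, with value $(1-u)/k$. Hence $|b_i|^2\le v_i-1\le(1-u)/k+O(\eta_i)$. For regular points, evaluating at $b_i$ gives the matching lower bound on $v_i$, and the bound on $|b_i-b^0|$ gives the expansion of $|b_i|^2$. For irregular points, including the first $k$, each of $1/k$, $v_i-1$ and $|b_i|^2$ is $O(\eta_i)$. ∎

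On a fold $\mathcal F$, let $B_A,B_Y$ be the matrices of prediction weights. Put $f_A=m_0-\mu_A$ and $f_Y=g_0-\delta m_0-\mu_Y$, where $\delta=\tilde\beta-\beta_0$. With $x=f_A-B_Af_A$ and $y=f_Y-B_Yf_Y+\delta m_0$,
$$\hat V=x+V-B_AV,\qquad Y-\beta_0A-\hat g=y+U-B_YU^\delta.\tag{S7}$$
Let $\mathcal N_{\mathcal F}$ be the average product of these two vectors. Then $\hat\beta_{DSR}-\beta_0$ is the mean of the $\mathcal N_{\mathcal F}$ divided by $n^{-1}\hat V^TA$.

**Lemma S3 (Score).** *Suppose $B_A,B_Y$ have squared row norms at most $\rho$ and operator norms at most $\Lambda$, where $\Lambda\ge1$. Then*
$$\mathcal N_{\mathcal F}=\langle U,V\rangle_{\mathcal F}+\langle x,y\rangle_{\mathcal F}-\frac{\delta\sigma_V^2}{|\mathcal F|}\operatorname{tr}(B_A^TB_Y)+O\left\{\frac{\Lambda\log n}{\sqrt n}\left(\|x\|_{\mathcal F}+\|y\|_{\mathcal F}+\sqrt\rho\right)\right\}.$$
*If $x$, $y$, $B_AV$ and $B_YU^\delta$ tend to zero in empirical fourth mean on every fold, then $n^{-1}\hat V^TA\to\sigma_V^2$ and $n\widehat{\operatorname{Var}}\to\sigma_U^2/\sigma_V^2$ in probability.*

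*Proof.* Fix the working parameters and multiply out (S7). The linear terms have coefficient vectors of norm $O\{\Lambda(|x|+|y|)\}$. The quadratic terms other than $U^TV$ have Frobenius norm $O(\Lambda\sqrt{n\rho})$. Since the matrices act only on training observations, the only one with nonzero mean is $-\delta(B_AV)^TB_YV$. Apply (S1) uniformly in the parameters. The last statement follows from Hölder's inequality and the law of large numbers, which first give $\hat\beta_{DSR}\to\beta_0$ and then $\hat U-U\to0$ in fourth mean. ∎

## S2. Proof of Theorem 1

The condition on $\kappa$ gives $kr\le n^{-c}$. Define
$$\Phi(\psi)=\delta^2\sigma_V^2+\frac{\sigma_\delta^2(1-u)^2}k+u^2\|f\|^2,\qquad e(\psi)=|\delta|+u\|f\|,\qquad \xi=r+(nk)^{-1/2}.$$
Neither $\Phi$ nor $e$ depends on $C$.

**Lemma S4 (Limiting criterion).** *Under the conditions of Theorem 1, every fit $\hat\psi$ satisfies, for all $\psi$,*
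$$\Phi(\hat\psi)\le\Phi(\psi)+\frac{e(\hat\psi)^2+e(\psi)^2}{\log n}+\tilde O(\xi).$$

*Proof.* Define the matrix $\Gamma$ by $(\Gamma x)_i=a_i^{1/2}\Delta_ix$, so that $J=\|\Gamma f+\Gamma U^\delta\|_n^2$. Lemmas S1 and S2 give $a_i=1+O(\eta_i)+\tilde O(r)$.

**Step 1: the noise.** Row $i$ of $\Gamma-I$ has squared norm $O(k^{-1}+\eta_i)$. The regular rows form a matrix with Frobenius norm $O(\sqrt{n/k})$ and, by (S3), operator norm $\tilde O(1)$. The other rows have total squared norm $\tilde O(nr)$. Therefore
$$\|\Gamma\|_{op}=\tilde O(\sqrt{nr}),\qquad \|\Gamma^T\Gamma-I\|_F=\tilde O(n\xi).$$
Also, by Lemma S2,
$$n^{-1}\operatorname{tr}(\Gamma^T\Gamma-I)=n^{-1}\sum_i\{a_i(1+|b_i|^2)-1\}=(1-u)^2/k+\tilde O(r).$$
Put $w=\|\Gamma f\|_n$. Applying (S1), and using $n^{-1}\le r$,
$$J-\|U\|_n^2=\delta^2\sigma_V^2+\frac{\sigma_\delta^2(1-u)^2}k+w^2+\tilde O\{\xi+\sqrt r(w+|\delta|)\}.\tag{S8}$$

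**Step 2: the trend.** Partition the domain into squares of diameter at most, and comparable to, $\ell=k^{-1/(2\alpha)}$. Each contains at most $k$ irregular points, and $f$ varies by $O(k^{-1/2})$ on it. Since the density is bounded below,
$$\frac1n\sum_{i\text{ irregular}}f(S_i)^2=O\left(\frac k{n\ell^2}\right)(\|f\|^2+k^{-1})=O(kr\|f\|^2+r).$$
Here we used $k/(n\ell^2)=(kr)^{1/\alpha}\le kr$. On regular points, $(\Gamma f)_i=uf(S_i)+O(\eta_i^{1/2})+\tilde O(r)$. Discarding the irregular rows and using (S2) gives
$$w\ge\{1-O(kr)\}u\|f\|-\tilde O(\sqrt r).$$
When $C\equiv1$, every row has $|b_i|_1\le1$, so the same expansion holds on all rows. In that case $w\le u\|f\|+\tilde O(\sqrt r)$.

**Step 3: comparison.** Insert these bounds in (S8), and use $\tilde O(\sqrt r)\,e\le e^2/(2\log n)+\tilde O(r)$. For every $\psi$,
$$J-\|U\|_n^2\ge\Phi-e^2/\log n-\tilde O(\xi).$$
When $C\equiv1$, we also have $J-\|U\|_n^2\le\Phi+e^2/\log n+\tilde O(\xi)$. Now apply (S4). ∎

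*Proof of Theorem 1.* Define
$$u_A^*=\frac{\sigma_V^2}{\sigma_V^2+k\|m_0\|^2},\qquad u_Y^*=\frac{\sigma_U^2}{\sigma_U^2+k\|g_0\|^2}.$$
These values are admissible by A4, and $\mathcal B_k=u_A^*u_Y^*\langle g_0,m_0\rangle/\sigma_V^2$. On a given fold, let $u_A,u_Y,e_A,e_Y$ be the fitted values of $u$ and $e$. For either model, let $\psi^*$ have $\delta=\mu=0$ and the starred value of $u$.

**Step 1: the score.** All held-out points are regular, with $\eta_i=\tilde O(r)$. By Lemma S2, $x=u_Af_A+\tilde O(\sqrt r)$ and $y=u_Yf_Y+\delta m_0+\tilde O(\sqrt r)$ entrywise. Also $b_{A,i}^Tb_{Y,i}=(1-u_A)(1-u_Y)/k+\tilde O(r)$. Apply Lemma S3 with $\rho=O(1/k)$ and $\Lambda=\tilde O(1)$, and then (S2):
$$\begin{aligned}\mathcal N_{\mathcal F}={}&\langle U,V\rangle_{\mathcal F}+u_Au_Y(\langle g_0,m_0\rangle+\mu_A\mu_Y)\\&+\delta(1-u_Y)(\|m_0\|^2+\sigma_V^2/k)(u_A-u_A^*)+\tilde O\{\xi+\sqrt r(e_A+e_Y)\}.\end{aligned}\tag{S9}$$

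Take $t^2=k^{-1}$ for parts (a) and (b), and $t^2=k^{-2}+n^{-1/2}$ for part (c). In each case $u_A^*\|m_0\|+u_Y^*\|g_0\|=O(t)$ and $\xi=O(n^{-c}t^2)$. For (c), the latter follows from $r\le n^{-1/2-c}$ and $(nk)^{-1/2}\le n^{-1/8}t^2$.

**Step 2: the treatment fit.** Completing the square gives
$$\Phi(\hat\psi)-\Phi(\psi^*)=(\|m_0\|^2+\sigma_V^2/k)(u_A-u_A^*)^2+u_A^2\mu_A^2=:W_A^2.$$
Since $e_A=O(W_A+t)$, Lemma S4 gives $W_A^2=o(W_A^2+t^2)$. Hence $W_A=o(t)$.

**Step 3: part (a).** For fixed $k$, (S9) now reduces to $u_A^*u_Y\langle g_0,m_0\rangle+o_P(1)$. Since $u_Y\ge\lambda_-/(k+\lambda_-)$, this is bounded away from zero, with the same sign on every fold. The denominator $n^{-1}\hat V^TA$ is bounded by (S7) and (S1). This proves the claim for DSR.

For the mixed model, Lemma S4 gives $\Phi(\hat\psi)\le\min\Phi+o_P(1)$. The function $\Phi$ is continuous on the compact set of values of $(\delta,\mu,u)$. At $\delta=0$, its derivative in $\delta$ is $-2u^2\langle g_0,m_0\rangle\ne0$. So no minimizer has $\delta=0$, and the claim follows by compactness.

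**Step 4: the response fit.** Let $k\to\infty$. We have $e^2=O(\Phi)$ and $\Phi(\psi^*)\le\sigma_U^2/k$, so Lemma S4 gives
$$e_Y+u_Y\|g_0\|+u_Y|\mu_Y|=O(k^{-1/2}).\tag{S10}$$
Completing the square and dropping nonnegative terms,
$$W_Y^2:=\delta^2\sigma_V^2+\|g_0\|^2(u_Y-u_Y^*)^2+u_Y^2\mu_Y^2\le\Phi(\hat\psi)-\Phi(\psi^*)+2u_Y^2|\delta|\,\|g_0\|\,\|m_0\|.$$
Each of $e_Y$, $|\delta|$ and $u_Y\|g_0\|$ is $O(W_Y+t)$. By Lemma S4,
$$W_Y^2\le\{o(1)+O(u_Y\|m_0\|)\}(W_Y^2+t^2).$$
Thus $W_Y=o(t)$ whenever $u_Y\|m_0\|\to0$. Together with Step 2, this turns (S9) into
$$\mathcal N_{\mathcal F}=\langle U,V\rangle_{\mathcal F}+\sigma_V^2\mathcal B_k+o_P(t^2).\tag{S11}$$

In part (c), (S10) gives $u_Y\to0$, so (S11) holds. For part (b), take any sequence of trends and a subsequence on which $\|m_0\|$ converges. If the limit is zero, the argument above applies. Otherwise $u_A^*=O(1/k)$ and $u_A=o(t)$. By (S10), $\mathcal B_k$ and every term of (S9) after the first are then $o(t^2)$. So (S11) holds again.

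**Step 5: the variance.** The vectors $x,y$ are bounded and tend to zero in mean square. By Lemma S2, $(B_AV)_i$ is $1-u_A$ times an average of $k$ independent errors, plus $\tilde O(kr)$. It therefore tends to zero in fourth mean, and so does $B_YU^\delta$. The last part of Lemma S3 and (S11) give the expansions in (b) and (c). The coverage claims follow from the central limit theorem.

Finally, $z/(\sigma^2+kz^2)\le1/(2\sigma\sqrt k)$, with equality at $z=\sigma/\sqrt k$. Together with Cauchy–Schwarz, this gives the supremum of $|\mathcal B_k|$. ∎

## S3. Proof of Theorem 2

The next lemma uses no spatial geometry. It shows that large weights cost likelihood even when they remove the trend.

**Lemma S5.** *Assume A1, A2 and A5, with bounded trends, and let $\tau=\tau_n\in[1/n,1]$. There is $c>0$, depending only on $\sigma_U,\sigma_V,\lambda_-$, such that for all $\psi$,*
$$c\sum_i\min\{(\Delta_if)^2+\delta^2+|b_i|^2,\tau\}\le nJ(\psi)-|U|^2+O(\log^2n+D\tau\log n).$$

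*Proof.* Let $z_i=\Delta_if-\delta V_i-b_i^TU^\delta_{N_i}$. Then
$$nJ-|U|^2=\sum_i(a_i-1)U_i^2+\sum_ia_i(z_i^2+2z_iU_i).\tag{S12}$$
Since $\sum_i\log a_i=0$, we have $\sum_i(a_i-1)\ge c\sum_i(a_i-1)^2$. By (S1), the first sum in (S12) is therefore at least $-O(\log^2n)$.

Given $V$, the variable $z_i$ depends only on $U_1,\dots,U_{i-1}$. Hence
$$\exp\Big(-s\sum_ia_iz_iU_i-\tfrac12s^2\sigma_U^2\sum_ia_i^2z_i^2\Big)$$
has mean one. Take a small constant $s>0$ and apply Markov's inequality. With probability $1-n^{-q}$, the second sum in (S12) is at least $\frac12\sum_ia_iz_i^2-O(\log n)$.

Finner's (1992) inequality concerns nonnegative functions $F_i$ of independent variables, each variable entering at most $D$ of the functions. It states that $E\prod_iF_i\le\prod_i(EF_i^D)^{1/D}$. Apply it to $F_i=\exp(-X_i/D)$ with $X_i=\min(z_i^2/\tau,1)$. Since $e^{-X_i}\le1-X_i/2$,
$$E\exp\Big(-\sum_iX_i/D\Big)\le\exp\Big(-\sum_iEX_i/(2D)\Big).$$
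So $\sum_iX_i\ge\frac12\sum_iEX_i-qD\log n$ with probability $1-n^{-q}$.

A Gaussian variable satisfies $Ez^4\le3(Ez^2)^2$. The Paley–Zygmund inequality then gives $E\min(z_i^2,\tau)\ge\min(Ez_i^2,\tau)/24$. Finally, $Ez_i^2=(\Delta_if)^2+\delta^2\sigma_V^2+\sigma_\delta^2|b_i|^2$. ∎

*Proof of Theorem 2.* Constants multiplying powers of $\epsilon$ below do not depend on $\epsilon$ or $M$.

**Step 1: a common bound.** Compare each fit with $\lambda=\infty$ and $\mu=0$, taking $\delta=\epsilon k^{-1/2}$ in (a) and $\delta=0$ in (b). At that point $nJ-|U|^2=(n/k)\{O(\epsilon^2)+o_P(1)\}$. By (S4) and Lemma S5 with $\tau=1/k$, the fitted values satisfy
$$\frac1n\sum_i\min\{k(\Delta_if)^2+k\delta^2+k|b_i|^2,1\}=O(\epsilon^2).\tag{S13}$$

The function $f$ lies in the span of $1$ and $\varphi$. On this span, $\|f\|_n\ge c_1\|f\|_\infty$ for a constant $c_1>0$ depending only on $\varphi$. So at least a fraction $c_1^2/2$ of the points have $|f(S_i)|\ge c_1\|f\|_\infty/\sqrt2$. For small $\epsilon$, (S13) shows that one of these points, with $i>k$, has
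$$|\Delta_if|+|\delta|+|b_i|=O(\epsilon k^{-1/2}).\tag{S14}$$
At this point $|b_i|_1=O(\epsilon)$, so $|\Delta_if|\ge\{c_1/\sqrt2-O(\epsilon)\}\|f\|_\infty$. Hence $\|f\|_\infty=O(\epsilon k^{-1/2})$.

In part (a), $\|f\|\ge M|\epsilon k^{-1/2}-\delta|$. Taking $M$ large proves (a).

**Step 2: the fitted weights in (b).** At the point in (S14),
$$c_0^{3/2}\sqrt k\le|c_i|\le(k+\lambda)|b_i|$$
if $\lambda$ is finite. Thus $k/\lambda=O(\epsilon)$ in both fits. Since $|b_j|\le\sqrt k/\lambda$, every training or prediction row has $|b_j|=O(\epsilon k^{-1/2})$ and $|b_j|_1=O(\epsilon)$. Also $a_j=1+O(\epsilon)$.

**Step 3: the intercepts.** With the other parameters at their fitted values, $J$ is quadratic in $\mu$ with leading coefficient $1+O(\epsilon)$. Its minimizer is
$$\frac{\sum_ia_i(\Delta_i\mathbf 1)\,\Delta_i(g_0-\delta m_0+U^\delta)}{\sum_ia_i(\Delta_i\mathbf 1)^2}.$$
The trend contributes $O(\epsilon^2k^{-1/2})$, because the sample mean of $\varphi$ tends to zero. By (S1) and (S3), the noise contributes $O\{\sqrt{D/(nk)}\log n\}=o(k^{-1/2})$. By (S4), the fitted intercept is within $o(k^{-1/2})$ of this minimizer. So both intercepts are $O(\epsilon^2k^{-1/2})$.

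**Step 4: the score.** It follows that $x_i$ and $y_i$ both equal $\epsilon k^{-1/2}\{\varphi(S_i)+O(\epsilon)\}$. Apply Lemma S3 with $\rho=O(\epsilon^2/k)$ and $\Lambda=\sqrt{D/k}$. The trace term is $O(\epsilon^3/k)$ by (S14), and the remainder is $o(1/k)$ by A5. Therefore
$$\mathcal N_{\mathcal F}=\langle U,V\rangle_{\mathcal F}+\frac{\epsilon^2}k\{1+O(\epsilon)\}.$$
Similarly, $n^{-1}\hat V^TA=\sigma_V^2+O(\epsilon^2/k)+o_P(1)$. This proves the claim about $\hat\beta_{DSR}$.

By (S1), the entries of $\hat V-V$ and $\hat U-U$ are $O(k^{-1/2}\log n)$. Along subsequences with $k\ge\log^3n$, we get $n^{-1}\sum_i\hat U_i^2\hat V_i^2\to\sigma_U^2\sigma_V^2$. Hence
$$T_n\ge\{1+o_P(1)\}(Z_n+c\sqrt n/k),\qquad Z_n\xrightarrow{D}N(0,1).$$
Along subsequences with $k<\log^3n$, that average is $\tilde O(1)$ and $T_n\to\infty$. Both claims about $T_n$ follow. ∎

**Remark.** `GpGp` also lets held-out points condition on earlier held-out points. Part (b) remains true for this scheme if $D=\tilde O(k)$. The prediction matrix becomes $\sum_{j\ge0}B_1^jB_0$, where $B_0$ and $B_1$ hold the weights on training and held-out points. Its rows obey the bounds in Step 2. Its $j$th term has operator norm at most $\min\{(D/k)^{(j+1)/2},2^{-j}\sqrt{n/k}\}$. Splitting the sum at $j=\sqrt{\log n}$ gives $\Lambda\log n=o(\sqrt{n/k})$ for $k=O(\sqrt n)$, which suffices in Step 4.

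## S4. Proof of Theorem 3

If $k/\sqrt n$ is bounded along a subsequence, apply Theorem 2(b) with a smooth $\varphi$. Lemma S1 verifies A5. This proves necessity.

Now let $k/\sqrt n\to\infty$. By Sobolev embedding, the trends are bounded in $C^2$. The mixture representation in Section 2.3 gives, uniformly over $\mathcal C$,
$$C(s,s')=1-\chi|s-s'|^2+O(|s-s'|^4),\qquad 0\le\chi=O(1).\tag{S15}$$
So Lemma S2 applies with $\alpha=1$.

**Step 1: centroids.** Consider the $j$ nearest neighbors of a point among $N$ other i.i.d. locations, where $\sqrt N\le j\le N$. Put $h=(j/N)^{1/2}$. By a binomial tail bound, they lie within distance $\tilde O(h)$. Given the distance to the farthest, the others are independent draws from the density restricted to a disc.

Call the point *interior* unless it is within this $\tilde O(h)$ distance of the boundary. For an interior point, the Lipschitz density and Hoeffding's inequality show that the neighbors' centroid is displaced from it by
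$$|\bar s|=\tilde O(h^2+h/\sqrt j)=\tilde O(h^2).$$
A union bound makes these statements simultaneous over all the neighborhoods used below.

**Step 2: a comparison fit.** Take $\psi_*=(0,0,C_*,\lambda_-)$. For $i\ge2$, evaluate (1) at equal weights on the $j=\min\{k,\lceil(i-1)^{3/5}\rceil\}$ nearest predecessors. By (S15),
$$v_i-1=O(j^{-1}+|\bar s|^2)+\tilde O(h^4).$$
A point fails to be interior with probability $\tilde O(h)$, and then $|\bar s|^2=\tilde O(h^2)$. Since $h^3=O(i^{-3/5})$, Markov's inequality gives
$$\sum_i(v_i-1)=O(n/k)+\tilde O(n^{2/5})=o(\sqrt n).$$
The reproducing property and (1) give $(\Delta_ig_0)^2+|b_i|^2=O(v_i-1)$. In (S12), both $\sum_i|a_i-1|$ and $\sum_iEz_i^2$ are therefore $o(\sqrt n)$. So is the variance of the martingale term. Hence
$$nJ(\psi_*)-|U|^2=o_P(\sqrt n).\tag{S16}$$

**Step 3: residual trends.** From now on $h=(k/n)^{1/2}$, so $kh^2\ge1$ and $kh^3\le n^{-c}$. Consider held-out points and training points with $i>n/2$. We claim that
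$$\omega_i:=\sup_\psi|\Delta_if-uf(S_i)|\quad\text{satisfies}\quad \max_i\omega_i\to0,\qquad \frac1n\sum_i\omega_i^2=o(n^{-1/2}).\tag{S17}$$
Lemma S2 gives $|b_i|=\tilde O(h)$ and $\omega_i=\tilde O(\sqrt k\,h^2)=o(1)$. The non-interior points are a fraction $\tilde O(h)$ of the total, so they contribute $\tilde O(kh^5)$ to the average.

At an interior point, place the origin at $S_i$. By (S15), entry $l$ of the right side of (S5) is
$$\zeta-u\chi|S_l|^2-2(1-u)\chi S_l^T\bar s+\tilde O(h^4),\qquad \zeta=\frac{(1-u)\chi}k\sum_{j\in N_i}|S_j|^2=\tilde O(h^2).$$
Also $(C_{N_i}+\lambda I)b^0=\mathbf 1+\tilde O(h^2)$ entrywise. So $(C_{N_i}+\lambda I)\{b_i-(1+\zeta)b^0\}$ has entries $\tilde O(uh^2+h^3)$. Since $ku/\lambda\le1$, it follows that $|b_i-b^0|_1=\tilde O(kh^3)$.

Now use (S6). Lemma S2 gives $1-\mathbf 1^Tb_i=u+\tilde O(h^2)$. By Taylor expansion and Step 1, the weights $b^0$ contribute $\tilde O(h^2)$ to the sum, while $b_i-b^0$ contributes $\tilde O(kh^4)$. Hence $\omega_i^2=\tilde O(k^2h^8)=\tilde O(kh^5)$. Finally, $kh^5=k^{7/2}n^{-5/2}\le n^{-1/2-c}$ because $\kappa<4/7$. This proves (S17).

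**Step 4: the fitted parameters.** Apply Lemma S5 with $\tau=n^{-1/14}$, so that $D\tau\log n=o(\sqrt n)$. By (S4), (S16) and (S17), every fit has $\delta=o_P(n^{-1/4})$ and
$$\sum_{i>n/2}\min\{u^2f(S_i)^2,\tau\}=o_P(\sqrt n).$$
Suppose $u^2f^2>\tau$ somewhere. Since $uf$ is Lipschitz, $u^2f^2>\tau/4$ on a square of area $c\tau$. Every such square holds order $n\tau$ of these points, so the sum would be at least of order $n\tau^2=n^{6/7}$. This is impossible, so the truncation is inactive. Then (S2) gives $u\|f\|=o_P(n^{-1/4})$. The same argument applies to the treatment fit.

**Step 5: the score.** By (S17) and (S2), $\|x\|_{\mathcal F}$ and $\|y\|_{\mathcal F}$ are $o_P(n^{-1/4})$. Apply Lemma S3 with $\rho=\tilde O(k/n)$ and $\Lambda=\tilde O(k/\sqrt n)$. The trace term is $\tilde O(kn^{-5/4})$, and the remainder is $\tilde O\{(k/n)^{3/2}\}$. Thus
$$\mathcal N_{\mathcal F}=\langle U,V\rangle_{\mathcal F}+o_P(n^{-1/2}).$$
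The vectors $x,y$ are bounded, and the entries of $B_AV$ and $B_YU^\delta$ are $\tilde O(h)$. The last part of Lemma S3 and the central limit theorem finish the proof. All bounds were uniform over the trends. ∎

## S5. Proof of Theorem 4

**Step 1: neighborhoods and weights.** Let $h_i$ be the distance to the $k$th nearest other point. The counting argument of Lemma S1 gives
$$\sum_ih_i^s\le n^{1-s/2+o(1)},\qquad 0<s\le2.\tag{S18}$$

Each point belongs to at most $7k$ conditioning sets, by the cone argument of Stone (1977). Divide the plane around $S_j$ into seven cones of angle below $60^\circ$. Among any $k+1$ points in one cone, the farthest from $S_j$ is strictly closer to the other $k$ than to $S_j$, so it does not use $j$.

Let $P$ be the matrix that averages over each $N_i$, and put $\Omega=(I-P)^T(I-P)$. The absolute row and column sums of $\Omega$ are at most 16, and $\Omega_{ii}\ge1$.

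The constrained minimizer is $b_i=\mathbf 1/k+d_i$, with $\mathbf 1^Td_i=0$. Its first-order condition gives
$$d_i^T(C_{N_i}+\lambda I)d_i=d_i^T(c_i-C_{N_i}\mathbf 1/k),$$
so $|d_i|=O(\sqrt k\,h_i^{2\alpha})$. Hence $\Delta_A$ and $\Delta_Y$ have absolute row and column sums at most $n^{o(1)}$. The uniformity argument of Section S1 applies to these weights too.

Call a vector *negligible* if its norm is $O(n^{1/2-c})$, uniformly over the covariance parameters. By (S18) and $\max_i|V_i|=O(\log n)$, the following are negligible:
$$\Delta_AA-(I-P)V,\qquad \Delta_YA-(I-P)V,\qquad H-\Omega V,\qquad \Delta_A^T\Delta_Yg_0.$$

**Step 2: normality.** Write
$$H^T(Y-\beta_0A)=(\Omega V)^TU+(\Delta_Am_0)^T\Delta_Yg_0+V^T\Delta_A^T\Delta_Yg_0+(H-\Omega V)^TU.$$
The second term is at most $n^{o(1)}\sum_ih_i^{\alpha_m+\alpha_g}=o(\sqrt n)$ in absolute value. The third and fourth are $o_P(\sqrt n)$ by the uniform linear bound in (S1), applied conditionally on $V$ for the fourth.

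The denominator is $H^TA=V^T\Omega V+o_P(n)$. The form $V^T\Omega V$ has mean at least $n/L$ and variance $O(n)$. By Cauchy–Schwarz, $|\Omega V|^2\ge(V^T\Omega V)^2/|V|^2\ge cn$. Thus
$$s_n^2=\sum_i(\Omega V)_i^2\operatorname{Var}(U_i\mid V_i)$$
is of exact order $n$. Since $\max_i|(\Omega V)_i|=O(\log n)$, Lyapunov's theorem applied given $V$ shows that $(\Omega V)^TU/s_n\xrightarrow{D}N(0,1)$.

**Step 3: the variance estimate.** Step 2 gives $\hat\beta_{OK}-\beta_0=O_P(n^{-1/2})$. So
$$R_i-R_{i'}=U_i-U_{i'}+O(h_i^{\alpha_g})+\tilde O(n^{-1/2}),$$
and likewise for $i''$. The entries of $H$, $U$ and $R$ are at most $n^{o(1)}$ in absolute value. By (S18) and Step 1,
$$\sum_iH_i^2(R_i-R_{i'})(R_i-R_{i''})=\sum_i(\Omega V)_i^2(U_i-U_{i'})(U_i-U_{i''})+o_P(n).$$
Given $V$, the sum on the right has mean $s_n^2$. By the cone bound with two neighbors, each summand is independent of all but a bounded number of the others. The conditional variance is therefore $\tilde O(n)$, and the sum is $s_n^2+o_P(n)$. This proves the display in (a).

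Finally, $\|P\|_F^2=n/k$ and $\|P\|_{op}^2\le7$, so $E|\Omega V-V|^2=O(n/k)$. This proves the last claim in (a).

**Step 4: part (b).** We hide rough trends in the noise, an idea used by Wang et al. (2008). Take a regular grid with spacing of order $n^{-1/2}$, and independent random signs $\zeta_i$. Set
$$m_0(S_i)=\epsilon_m\zeta_i,\qquad g_0(S_i)=\epsilon_g\zeta_i,\qquad \epsilon_m\asymp n^{-\alpha_m/2},\qquad \epsilon_g\asymp n^{-\alpha_g/2}.$$
Choose the constants small enough that these values satisfy the Hölder bounds on the grid, and so extend to members of $\mathcal H^{\alpha_m}$ and $\mathcal H^{\alpha_g}$. Choose them also so that $N=\epsilon_m^{-2}$ is an integer. Let $V_i$ be $\epsilon_m$ times a sum of $N-1$ further independent signs, and let the $U_i$ be independent standard normal variables.

Averaged over $\zeta$, the pairs $(A_i,Y_i)$ are i.i.d., and $A_i$ is $\epsilon_m$ times a sum of $N$ signs. By exchangeability, $E(\zeta_i\mid A_i)=\epsilon_mA_i$. Therefore
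$$Y_i=(\beta_0+\epsilon_m\epsilon_g)A_i+U_i',\qquad U_i'=U_i+\epsilon_g(\zeta_i-\epsilon_mA_i),\qquad E(U_i'\mid A_i)=0.$$
A mixture of admissible models with slope $\beta_0$ is thus itself an admissible model, with zero trends and slope $\beta_0+\epsilon_m\epsilon_g$. Moreover $\epsilon_m\epsilon_g\ge cn^{-1/2}$ when $\alpha_m+\alpha_g\le1$.

Suppose an estimator $\hat\beta$ with standard error $\hat s$ satisfied the display in (a) uniformly. Under this one law, both $(\hat\beta-\beta_0)/\hat s$ and $(\hat\beta-\beta_0-\epsilon_m\epsilon_g)/\hat s$ would converge to $N(0,1)$. But their difference is positive and bounded away from zero in probability, since $\hat s=O_P(n^{-1/2})$. Taking expectations of a bounded, continuous, strictly increasing function of each gives a contradiction. ∎
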